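\documentclass[11pt,onecolumn]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{setspace}
\onehalfspace

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\low}{\mathrm{low}}
\newcommand{\wid}{\mathrm{width}}

\begin{document}
\title{On the limits of dynamic programming for scheduling with time restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Chen, Chen and Chen \cite{ZCCC} proved that scheduling with time
restrictions is NP-hard for $B=2$, and obtained a PTAS for every constant $B$ by
dynamic programming. In this problem $n$ jobs are sequenced on one processor, no
time window of a given length may meet more than $B$ of them, and the makespan is
minimized. We determine how many partial schedules an exact dynamic program must
keep in the worst case, if it may fill the positions in any order and discards a
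partial schedule only when another one can replace it. The number is
$B^{\Theta(n)}$ for every fixed $B\geq 8$, and $(\log n)^{\Theta(n)}$ when $B$ is
part of the input. These bounds need no complexity assumption, and we give exact
algorithms with matching running times. For fixed $B\geq3$, the same construction
reduces 3-SAT with $m$ clauses to subexponentially many instances with only
$O(m/\log B)$ jobs. If the Exponential Time Hypothesis holds, both running times
are optimal among all algorithms, up to constant factors in the exponent.

\vskip 2mm\noindent\textbf{Keywords:} Single-processor scheduling; Time
restrictions; Dynamic programming; Lower bounds; Exact algorithms
\vskip 2mm\noindent\textbf{Mathematics Subject Classification (2020):}
90B35, 90C39, 68Q17
\end{abstract}

\section{Introduction}
Braun, Chung and Graham \cite{BCG14} introduced \textit{scheduling with time
restrictions}. A single processor has to execute $n$ jobs one after another and
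finish as early as possible. The schedule must obey the $B$-constraint: every time
window of a given length $U$ meets at most $B$ jobs.

One may think of $B$ machines that serve the jobs in turn and need $U$ time units
to recover after each job. Benmansour, Braun and Hanafi \cite{BHH19} related the
problem in this way to parallel machines with a common server. Without the server,
the makespan on identical machines can be minimized in time $2^{O(n)}$ by dynamic
programming over sets of jobs, however many machines there are. Many other
scheduling problems have the same running time \cite{JLL16}. It is natural to ask
whether the $B$-constraint can be handled in this way too.

Worst-case bounds for simple permutations were given in \cite{BCG14,BCG16,ZYCC17}.
Zhang, Chen, Chen and Chen \cite{ZCCC} proved NP-hardness for $B=2$ by a reduction
that spends one job on each number of a partition instance; see also \cite{BHH19}.
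They also gave a PTAS for constant $B$. Its states record which jobs have been used
and, after rounding, how the last $B$ of them are placed. Jaykrishnan and Levin
\cite{JL21} later found an EPTAS, even for several processors. Exact solutions have
been computed by integer programming \cite{BHH19}, but for general $B$ we know of no
published worst-case bound below $2^{O(n\log n)}$. The closest lower bound we know
is due to Bringmann, D\"urr and W\k{e}grzycki \cite{BDW26}. Under the Exponential
Time Hypothesis (ETH), they exclude time $2^{o(n)}y^{o(k)}$ for deciding whether $k$
identical machines can finish by time $y$. For that problem the dependence on $n$
cannot be more than single-exponential.

In this paper, we show that time restrictions behave differently. We define the
\emph{width} of an instance, which bounds from below the number of partial
schedules kept by any dynamic program that prunes by dominance. We construct
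instances of width $B^{\Omega(n)}$ for every fixed $B\geq8$, and of width
$(\log n)^{\Omega(n)}$ when $B$ grows slowly with $n$. We then show that nothing
worse can happen: every instance has width $\min\{B,\log n\}^{O(n)}$ and can be
solved in that time, up to a polynomial factor. Our construction also lets one job
carry $\Omega(\log B)$ Boolean variables, and so the lower bounds extend to all
algorithms if ETH holds. Subexponential algorithms for 3-SAT have recently been
claimed (see the discussion in \cite{J26}). For this reason we state the reduction
from 3-SAT separately; only Corollary \ref{eth} depends on ETH.

Section 2 defines the problem and the width, and proves two arithmetic lemmas.
Section 3 contains the lower bounds and Section 4 the matching algorithms. Section
5 concludes the paper.

\section{Problem description}
An instance $I$ consists of integers $B\geq2$ and $U\geq1$, and of $n>B$ jobs with
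integer execution times $0\leq s_i\leq U$. As in \cite{BCG14,ZCCC}, zero-jobs are
allowed. For a permutation $T$ of the jobs, let $s_{[i]}$, $A_{[i]}$ and
$C_{[i]}=A_{[i]}+s_{[i]}$ be the execution, start and completion time of the job in
position $i$. By \cite[Lemma 2.1]{ZCCC}, a schedule is feasible if and only if
\begin{equation}\label{feas}
A_{[1]}\geq0,\qquad A_{[i]}\geq C_{[i-1]}\ \ (i>1),\qquad
A_{[i]}\geq C_{[i-B]}+U\ \ (i>B).
\end{equation}
The makespan $C^T$ is the value of $C_{[n]}$ when every job starts as early as
(\ref{feas}) allows. It is an integer not exceeding $2nU$. We call the positions
congruent to $j$ modulo $B$ \emph{machine $j$}, for $1\leq j\leq B$. The
\emph{load} of a set of jobs is its total execution time. Logarithms are binary,
$O^*(\cdot)$ hides a polynomial in the input length, and the constants in
$O(\cdot)$ and $\Omega(\cdot)$ do not depend on $B$.

In the following definition, jobs of equal execution time are not distinguished. A
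\emph{partial schedule} $P$ assigns jobs to an arbitrary set of positions. It
\emph{represents} an optimal permutation $T$ if overwriting $T$ by $P$ on these
positions gives an optimal permutation again. A family of partial schedules is
\emph{representative} if each member fills between $n/3$ and $2n/3$ positions and
each optimal permutation is represented by some member. The least size of such a
family is $\wid(I)$. The notion is modelled on the representative families used in
parameterized algorithms \cite{FLPS16}.

To see what the width measures, consider a dynamic program that extends or joins
partial schedules and discards one only in favour of another that dominates it. By
this we mean a program with the following invariant. For every optimal $T$, the set
of positions can be split in two repeatedly, down to single positions, so that on
every set that arises the program keeps a partial schedule representing $T$. The
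splitting may depend on $I$ and on $T$, and the dominance rule may be arbitrarily
hard to compute. Passing always to the larger part, we reach a set of between $n/3$
and $2n/3$ positions. Hence the program keeps at least $\wid(I)$ partial schedules.
Methods that prune by global bounds need not have this invariant.

The next two lemmas will be used to turn vectors into execution times.

\begin{lem}\label{digits}
Let each of $n\geq4$ jobs have a vector of integer digits, and let $\Delta_k$ be the
sum of the absolute values of all $k$th digits. Give digit $k$ the weight
$\omega_k$, where $\omega_0=1$ and $\omega_{k+1}=(4\Delta_k+n)\omega_k$, and let the
execution time of a job be the weighted sum of its digits. Then the digits below $k$
contribute at most $\omega_k/3$, in absolute value, to the difference between the
loads of two disjoint sets of jobs. In particular, if these loads differ by less
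than $2\omega_k/3$, the two sets have the same digit sums in all places from $k$
upwards.
\end{lem}
\begin{proof}
We have $\Delta_i\omega_i\leq\omega_{i+1}/4$ and $\omega_i\leq\omega_{i+1}/4$, so
$\sum_{i<k}\Delta_i\omega_i\leq\omega_k/3$. For the second statement, apply this to
the highest place in which the digit sums differ.
\end{proof}

\begin{lem}\label{sums}
Let $W$ and $\kappa$ be positive integers with $W\leq B\kappa$. In time $2^{O(W)}$
one can find positive integers $\xi_1,\ldots,\xi_W\leq(3B)^{2\kappa}$ such that
different sets of at most $\kappa$ indices have different sums.
\end{lem}
\begin{proof}
There are at most $(3B)^\kappa$ such sets: the number is at most $(3W/\kappa)^\kappa$
if $\kappa\leq W$, and at most $2^\kappa$ otherwise. Let $\xi_i$ be the least
positive integer that is not the difference of the sums of two such subsets of
$\{1,\ldots,i-1\}$. There are at most $(3B)^{2\kappa}$ differences and one of them is
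$0$, which gives the bound. If two different sets had equal sums, the largest index
in their symmetric difference would contradict this choice.
\end{proof}

\section{Lower bounds for the single-processor problem}
This section proves the following two theorems. Neither uses a complexity
assumption.

\begin{thm}\label{main}
There is a constant $c>0$ such that:
\begin{itemize}
\item[(a)] for every fixed $B\geq8$, there are instances with arbitrarily many jobs
and $\wid(I)\geq B^{cn}(3nU)^{cB}$;
\item[(b)] there are instances with arbitrarily many jobs,
$B=\Theta((\log n)^{1/5})$ and $\wid(I)\geq(\log n)^{cn}$.
\end{itemize}
\end{thm}

Call a CNF formula \emph{sparse} if every clause has at most three literals and
every variable occurs in at most three clauses.

\begin{thm}\label{sat}
Let $m$ be sufficiently large and
\begin{equation}\label{range}
3\leq B\leq\left(\tfrac1{40}\log m\right)^{1/5}.
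\end{equation}
From a sparse formula with $m$ clauses one can construct, in time $2^{O(m^{0.99})}$,
a list of instances with this value of $B$, each with a threshold for the makespan.
Every instance has $n=O(m/\log B)$ and $\log U=O(m/B)$. The formula is satisfiable
if and only if some instance has a permutation that meets its threshold.
\end{thm}

The idea is as follows. A job of length almost $U$ forces all machines to be
nearly synchronized. Such jobs cut a tight schedule into rows, while the machines
form columns. The high digits of the loads must agree within each row, and the low
digits must agree over whole columns. The column of a job can then store about
$\log B$ bits. Rows test the stored values, and columns copy them from one row to
another.

Several tools are borrowed. Forcing equal loads by a tight makespan is the argument
of \cite{ZCCC} for $B=2$. Grouping variables into large domains and enumerating
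multiplicities are used in \cite{T08,CFG17}, and greedily chosen numbers with
distinct sums are used in \cite{JKMS13}. The counting over balanced cuts follows the
pattern of lower bounds in knowledge compilation \cite{BCMS16}.

\medskip
\textbf{Array Partition Problem:}

We are given integers $R,\mu\geq1$ and at most $RB\mu$ items. Item $x$ has two
integer vectors, $h(x)$ and $\ell(x)$. We are also given vectors $b_{r,j}$ and $d_j$
for $1\leq r\leq R$ and $1\leq j\leq B$, with $\sum_x\ell(x)=\sum_jd_j$. A
\emph{solution} is a partition of the items into cells $D_{r,j}$, in row $r$ and
column $j$, such that
\begin{itemize}
\item[(i)] for every row $r$, the vector $\sum_{x\in D_{r,j}}h(x)-b_{r,j}$ is the
same for all $j$;
\item[(ii)] for every column $j$, we have $\sum_r\sum_{x\in D_{r,j}}\ell(x)=d_j$.
\end{itemize}
A solution is \emph{small} if every cell has at most $\mu$ items.

\medskip
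We construct a scheduling instance from these data. First add items with $h=0$ and
$\ell=0$ until there are exactly $RB\mu$ items. Execution times are integer
combinations of the following symbols, listed from the least to the most
significant:
\[
\text{coordinates of }\ell,\quad L_1,\ldots,L_{B+1},\quad\gamma,\quad
\text{coordinates of }h,\quad E_1,\ldots,E_R,\quad X,\quad Y.
\]
The symbols receive the weights of Lemma \ref{digits}. The vectors $h(x)$, $b_{r,j}$,
$\ell(x)$ and $d_j$ are read as combinations of their own symbols. Put $\lambda_r=1$
for $r<R$ and $\lambda_R=1-R$. Let $\mathbf1[\cdot]$ denote an indicator.

\noindent Basic settings: $U=3Y$; $\rho=R\mu+3BR+2B$.

\noindent Number of jobs: $n=B\rho$.

\noindent Execution times: each item $x$ gives a job of length $X+h(x)+\ell(x)$. For
each $r$ there are $3B$ auxiliary jobs:
\begin{itemize}
\item a \emph{gate} $G_r$ of length $U-B\gamma+\lambda_rL_{B+1}$;
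\item $B-1$ \emph{fillers} of length $Y-B\gamma$;
\item for each $j$, a \emph{marker} $M_{r,j}$ of length
\[
\mathbf1[j<B]\,2Y+2jX+E_r-b_{r,j}+\lambda_rL_j-\mathbf1[r=1]\,d_j;
\]
\item for each $j$, a job of length $2(B-j)X$.
\end{itemize}
There are $2B$ further auxiliary jobs, of lengths $j\gamma$ and $(B-j)\gamma$ for
$1\leq j\leq B$. Finally, there are $B-1$ zero-jobs for every auxiliary job.

\noindent Threshold of the makespan: $y=(\rho-1)U+\frac1B\sum_is_i$.

\medskip
By Lemma \ref{digits}, all lengths lie in $[0,U]$ and every gate is longer than
$U-(B+1)\gamma$. Each machine has $\rho$ jobs, so it cannot finish before time
$(\rho-1)U$ plus its load. Averaging over the machines gives $C^T\geq y$ for every
$T$.

\begin{lem}\label{ifpart}
Every small solution gives a permutation with makespan $y$ in which the items of
column $j$ are on machine $j$.
\end{lem}
\begin{proof}
Use the added items to fill each cell to exactly $\mu$ items. We schedule in rounds
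$0,1,\ldots,\rho-1$, each of which gives one job to every machine. If machine $j$ has
load $z_j$ before round $a$, its job starts at time $aU+z_j$. The last condition of
(\ref{feas}) then holds with equality. If the new loads are $z_j'$, the remaining
conditions are
\begin{equation}\label{legal}
z_j'\leq z_{j+1}\quad(j<B),\qquad z_B'\leq z_1'+U.
\end{equation}
A \emph{move} is a round in which one machine receives an auxiliary job and the others
receive zero-jobs. A move satisfies (\ref{legal}) whenever the chain
$z_1\leq\cdots\leq z_B\leq z_1+U$ holds before and after it. We write $\low(\omega)$
for a combination of symbols less significant than $\omega$. By Lemma \ref{digits},
each comparison below is decided by the highest digit that differs.

Begin with moves that give $j\gamma$ to machine $j$, for $j=B,\ldots,1$. Then
\begin{equation}\label{inv}
z_j=Z+j\gamma+\low(\gamma)\qquad(1\leq j\leq B),
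\end{equation}
where $Z$ does not depend on $j$. For $r=1,\ldots,R$, perform the following steps.
\begin{enumerate}
\item Give $G_r$ to machine $B$. Now $z_B=Z+U+\low(\gamma)<z_1+U$.
\item For $j=B-1,\ldots,1$, give a filler to machine $j$. Its load becomes
$Z+Y+(j-B)\gamma+\low(\gamma)<z_{j+1}$.
\item For $j=B,\ldots,1$, give $M_{r,j}$ to machine $j$. Its load becomes
\[
z_j=Z+U+2jX+E_r-b_{r,j}+(j-B)\gamma+\low(\gamma).
\]
For $j=B$ this is below $z_1+U=Z+4Y+\low(Y)$. For $j<B$ it is below $z_{j+1}$ because
of the digit of $X$.
\item Use $\mu$ rounds to give the items of $D_{r,j}$ to machine $j$, for all $j$ at
once. Before each round $z_{j+1}-z_j=2X+\low(X)$, and each job has length
$X+\low(X)$. All loads have the same digit of $Y$. Hence (\ref{legal}) holds.
\item For $j=B,\ldots,1$, give $2(B-j)X$ to machine $j$. By (i), its load becomes
$Z'+j\gamma+\low(\gamma)$ with $Z'$ independent of $j$. So the chain is preserved and
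(\ref{inv}) is restored.
\end{enumerate}
After the last row, the terms $\low(\gamma)$ vanish on every machine, by (ii) and
$\sum_r\lambda_r=0$. Finish by giving $(B-j)\gamma$ to machine $j$, for
$j=B,\ldots,1$. All jobs have been used and all loads are equal, so the makespan is
$y$.
\end{proof}

\begin{lem}\label{onlyifpart}
For every permutation with makespan $y$, there are a permutation $\psi$ of
$\{1,\ldots,B\}$ and a solution, not necessarily small, in which the items on machine
$j$ form column $\psi(j)$.
\end{lem}
\begin{proof}
Equality holds throughout the proof of $C^T\geq y$. Thus all machines have the same
load, start at time $0$, finish at time $y$, and wait exactly $U$ between consecutive
jobs. By Lemma \ref{digits} they have the same digit sums. For each symbol below
$\gamma$, the digits of all jobs add up to zero, so they add up to zero on every
machine. No nonempty proper subfamily of $\lambda_1,\ldots,\lambda_R$ has sum zero.
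Hence all gates are on one machine, and for each $j$ the markers
$M_{1,j},\ldots,M_{R,j}$ are on one machine.

Consider a gate in position $i$. The first $B-1$ jobs and the last job have length
zero, so $B\leq i<n$. We have
$C_{[i+1-B]}=A_{[i+1]}-U\geq C_{[i]}-U>A_{[i]}-(B+1)\gamma$. Since completion times
are nondecreasing,
\begin{equation}\label{sync}
A_{[i]}-(B+1)\gamma<C_{[i+a-B]}\leq A_{[i]}\qquad(1\leq a<B).
\end{equation}

Let $i<i'$ be the positions of two consecutive gates, so that $i'-i=qB$ for an integer
$q$. Call the positions $i,\ldots,i'-1$ a \emph{segment}. Within this segment, the
machine of the gates has load $A_{[i']}-A_{[i]}-qU$. The machine of position $i+a$ has
load $C_{[i'+a-B]}-C_{[i+a-B]}-qU$. By (\ref{sync}) the two loads differ by less than
$(B+1)\gamma$.

This defines $R-1$ segments. Let all remaining positions form an $R$th segment, which
also contains one gate. As the total loads are equal, the corresponding differences
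in this segment are below $R(B+1)\gamma\leq n\gamma/2$. The symbol after $\gamma$ has
weight at least $n\gamma$. By Lemma \ref{digits}, \emph{within each segment all
machines have the same digit sums above $\gamma$}.

Only $M_{r,1},\ldots,M_{r,B}$ contain $E_r$. Hence they lie in one segment, one on each
machine. Name the machine of $M_{1,j},\ldots,M_{R,j}$ column $j$; this defines $\psi$.

The digits of $Y$ are nonnegative and add up to $3RB$. Each segment contains a gate,
so the digits of $Y$ add up to at least $3$, and therefore to exactly $3$, on each
machine in each segment. The markers $M_{1,1},\ldots,M_{R,1}$ share a machine and have
digit $2$. They must therefore lie in different segments. Name the segment of
$M_{r,1}$ row $r$.

Now $M_{r,j}$ is the only marker in row $r$ and column $j$. The digits belonging to
$h$ give (i). The digits belonging to $\ell$ add up to zero on each machine, which
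gives (ii).
\end{proof}

We next encode a constraint system in an array. From now on, let $m$ be sufficiently
large, assume (\ref{range}), and put
\[
R=\lceil m^{1/10}\rceil,\qquad k=B^2,\qquad N=\lceil m/(Rk)\rceil.
\]

\textbf{Row Colouring Problem:}

We are given a set of \emph{words}, to be coloured from $\{1,\ldots,B-1\}$, and $m$
constraints. A constraint consists of three words, not necessarily distinct, and a set
$Q$ of allowed triples of colours. The constraints are divided into $R$ rows of size
$\lfloor m/R\rfloor$ or $\lceil m/R\rceil$. The \emph{type} of a word is the set of
rows in which it occurs, and it must have one, two or three elements. A colouring is
\emph{valid} if it satisfies all constraints.

\medskip
There are at most $R^3$ types, and at most $R^2$ of them contain a given row. Let
$W_\tau$ be the number of words of type $\tau$, and let $M$ be the largest number of
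words occurring in one row. A colouring is \emph{balanced} if, for each type $\tau$,
each colour is given to at most
\[
\kappa_\tau=\left\lceil W_\tau/(B-1)+m^{2/3}\right\rceil
\]
words of that type.

\begin{lem}\label{balance}
A random colouring whose colours are uniform and pairwise independent is balanced with
probability at least $1/2$.
\end{lem}
\begin{proof}
The number of words of type $\tau$ and colour $j$ has mean $W_\tau/(B-1)$, and its
variance is at most its mean. By Chebyshev's inequality, the total failure probability
is at most $\sum_\tau W_\tau/m^{4/3}\leq3m^{-1/3}$.
\end{proof}

Repeat constraints until each row has exactly $Nk$ of them, and divide each row into
$N$ \emph{batches} of size $k$. The $a$th constraint in batch $t$ of row $r$ has words
$w(r,t,a,i)$, $i=1,2,3$, and allowed set $Q(r,t,a)$. A \emph{record} is a sequence
\[
\sigma=(Q_a,j_{a,1},j_{a,2},j_{a,3})_{1\leq a\leq k}\quad\text{with}\quad
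(j_{a,1},j_{a,2},j_{a,3})\in Q_a\subseteq\{1,\ldots,B-1\}^3 .
\]
It describes a satisfied batch without naming its words. By (\ref{range}), there are at
most $(2^{B^3}B^3)^k\leq2^{2B^5}\leq m^{1/20}$ records.

A \emph{profile} consists of nonnegative integers $\nu_{\tau,j}$ and $f_{t,\sigma}$
with
\[
\nu_{\tau,j}\leq\kappa_\tau,\qquad\nu_{\tau,B}=0,\qquad
\sum_{j=1}^B\nu_{\tau,j}=W_\tau,\qquad\sum_\sigma f_{t,\sigma}=R.
\]
Every valid balanced colouring has a profile: $\nu_{\tau,j}$ counts the words of type
$\tau$ and colour $j$, and $f_{t,\sigma}$ counts the rows whose batch $t$ is described
by $\sigma$. There are far more rows than records, and so there are few profiles,
namely at most
\begin{equation}\label{profiles}
(3m+1)^{BR^3}(R+1)^{Nm^{1/20}}=2^{O(m^{0.99})}.
\end{equation}

For each profile we construct an array. Apply Lemma \ref{sums} to each type, with
parameters $W_\tau$ and $\kappa_\tau$, to obtain a number $\xi_w$ for each word $w$.
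Below, the letters $e$ and $u$ with subscripts denote distinct unit vectors.
\begin{itemize}
\item For each word $w$, of type $\tau$, and each $r\in\tau$, there is a \emph{word
item} $(w,r)$ with
\begin{align*}
h&=e_r+\sum_{(t,a,i):\,w(r,t,a,i)=w}e_{t,a,i,Q(r,t,a)},\\
\ell&=u_{\tau,r}+\xi_w\sum_{r'\in\tau\setminus\{r\}}(u_{\tau,r,r'}-u_{\tau,r',r}).
\end{align*}
\item For all $t$, $\sigma$ and $1\leq j\leq B$, there are $f_{t,\sigma}$ copies of a
\emph{record item} $(t,\sigma,j)$ with
\[
h=e_{t,\sigma}-\sum_{(a,i):\,j_{a,i}=j}e_{t,a,i,Q_a},\qquad\ell=u_j.
\]
\end{itemize}
The remaining data are
\[
b_{r,j}=\sum_{\tau\ni r}\nu_{\tau,j}e_r,\qquad
d_j=RNu_j+\sum_\tau\sum_{r\in\tau}\nu_{\tau,j}u_{\tau,r},\qquad
\mu=N+\max_r\sum_{\tau\ni r}\kappa_\tau.
\]
By the definition of a profile, $\sum_x\ell(x)=\sum_jd_j$ and there are at most $RB\mu$
items.

\begin{lem}\label{colour}
\begin{itemize}
\item[(a)] A valid balanced colouring $\chi$ with the given profile yields a small
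solution in which each item $(w,r)$ is in column $\chi(w)$.
\item[(b)] In every solution, all items of a word $w$ lie in one column $\chi(w)<B$, and
$\chi$ is a valid colouring.
\item[(c)] The scheduling instance constructed from the array satisfies
\[
n\leq\frac{B}{B-1}RM+\frac mB+O(m^{0.99}),\qquad
\log U=O\left(\frac{RM\log B}{B}+m^{0.99}\right).
\]
\end{itemize}
\end{lem}
\begin{proof}
(a) Put $(w,r)$ into $D_{r,\chi(w)}$. If $\sigma(r,t)$ describes batch $t$ of row $r$,
put one copy of $(t,\sigma(r,t),j)$ into $D_{r,j}$ for every $j$. This uses all items
and puts at most $\mu$ in each cell. The vector in (i) equals
$\sum_te_{t,\sigma(r,t)}$ for every $j$. Condition (ii) holds because the items of a
word share a column, so that their terms with $\xi_w$ cancel.

(b) We first use (ii). The coordinate $u_j$ forces all items $(t,\sigma,j)$ into column
$j$. The coordinate $u_{\tau,r}$ shows that column $j$ contains exactly
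$\nu_{\tau,j}\leq\kappa_\tau$ items $(w,r)$ with $w$ of type $\tau$. In particular,
column $B$ contains no word item. By the coordinate $u_{\tau,r,r'}$ and Lemma
\ref{sums}, a column contains $(w,r)$ if and only if it contains $(w,r')$. So $\chi$ is
well defined.

In column $B$, the vector in (i) is zero in all coordinates $e_r$ and $e_{t,a,i,Q}$. By
(i), the same is true in every cell. The coordinate $e_r$ now forces every item $(w,r)$
into row $r$.

Fix $r$ and $t$. By the coordinate $e_{t,\sigma}$, the number of copies of
$(t,\sigma,j)$ in $D_{r,j}$ is a number $g_\sigma\geq0$ that does not depend on $j$. The
coordinate $e_{t,a,i,Q}$ in $D_{r,j}$ gives
\[
\sum_{\sigma:\;Q_a=Q,\;j_{a,i}=j}g_\sigma
=\mathbf1\big[Q=Q(r,t,a)\text{ and }j=\chi(w(r,t,a,i))\big].
\]
Thus some $g_\sigma$ is positive. For this $\sigma$ we must have $Q_a=Q(r,t,a)$ and
$j_{a,i}=\chi(w(r,t,a,i))$ for all $a$ and $i$. By the definition of a record, $\chi$
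satisfies the whole batch.

(c) The bound on $n$ follows from $n=BR\mu+3B^2R+2B^2$ and
\[
\mu\leq\frac{m}{RB^2}+1+\frac M{B-1}+R^2(m^{2/3}+1).
\]
Since $M\leq3\lceil m/R\rceil$, we have $n=O(m)$. Each symbol contributes at most
$\log(4\Delta+n)$ to $\log Y$, where $\Delta$ is as in Lemma \ref{digits}. Apart from the
$u_{\tau,r,r'}$, there are $O(m^{0.95})$ symbols, each with $\Delta$ polynomial in $m$.
Each type has at most six symbols $u_{\tau,r,r'}$, and for them
$\Delta\leq2W_\tau(3B)^{2\kappa_\tau}$. The bound on $\log U$ follows from
$\sum_\tau\kappa_\tau\leq RM/(B-1)+R^3(m^{2/3}+1)$.
\end{proof}

We can now prove both theorems. We identify the colours with the group
$\mathbb Z_{B-1}$.

\begin{proof}[Proof of Theorem \ref{main}]
Let $B\geq8$, and let $m$ be a large multiple of $3$ satisfying (\ref{range}). By
\cite{B88}, there are an absolute constant $\eta>0$ and a simple cubic graph with $m$
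edges in which every set $V'$ of at most half the vertices is left by at least
$\eta|V'|$ edges. Partition the edges into $R$ matchings whose sizes differ by at most
one. For this, start from a greedy edge colouring, and exchange colours along an
alternating path whenever two classes differ in size by two or more.

Take a word for every vertex and every edge. Each edge $vv'$ gives the constraint
\begin{equation}\label{edge}
\chi(v)+\chi(v')=\chi(vv'),
\end{equation}
and the matchings are the rows. There are exactly $3m$ word items. Three belong to each
edge $vv'$, namely $(v,r)$, $(v',r)$ and $(vv',r)$, where $r$ is its row. Each vertex
also has three items, one for each incident edge. We have $RM\leq3m+3R$ and
$\frac{24}7+\frac18<4$, so Lemma \ref{colour}(c) gives
\begin{equation}\label{size}
3m\leq n\leq4m,\qquad B\log(3nU)=O(m\log B).
\end{equation}

Colour the vertices independently and uniformly, and extend this by (\ref{edge}) to a
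valid colouring $\alpha$. Its colours are uniform and pairwise independent. By Lemma
\ref{balance} and (\ref{profiles}), there is a profile such that $\alpha$ is balanced and
has this profile with probability at least $2^{-O(m^{0.99})}$. Call such colourings
\emph{good}, and let $I$ be the scheduling instance of this profile. By Lemmas
\ref{colour}(a) and \ref{ifpart}, every good $\alpha$ gives an optimal permutation
$T_\alpha$ in which the items of word $w$ are on machine $\alpha(w)$.

Fix a partial schedule $P$ on between $n/3$ and $2n/3$ positions. We show that it
represents few of the $T_\alpha$. The execution time of a word item is shared by no other
job. Hence $P$ determines which word items it contains. Call these \emph{inside} and the
other word items \emph{outside}. By (\ref{size}), each side has at least $3m-2n/3\geq m/3$
word items. Call a vertex or an edge \emph{split} if its three items are not all on one
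side, and let $s$ be the total number of split vertices and edges.

We claim that $s\geq\eta'm$, where $\eta'=\min\{1/100,\eta/60\}$. Suppose $s\leq m/100$.
At least $m/9-s$ edges have all their items inside. They cover at least
$\frac23(m/9-s)$ vertices, of which at most $s$ are split. Thus the set $V'$ of vertices
with all items inside has at least $2m/27-2s\geq m/20$ elements. By symmetry, so does its
complement. At least $\eta m/20$ edges leave $V'$, and each of them is split or has a
split end. Therefore $3s\geq\eta m/20$, as claimed.

Suppose $P$ represents $T_\alpha$. Apply Lemmas \ref{onlyifpart} and \ref{colour}(b) to
the overwritten permutation, obtaining $\psi$ and a valid colouring $\chi$. If $w$ has an
outside item, then $\chi(w)=\psi(\alpha(w))$. If $w$ has an inside item, then $\chi(w)$ is
determined by $P$ and $\psi$. For fixed $P$ and $\psi$, this imposes the following
conditions on $\alpha$.
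\begin{itemize}
\item At a split vertex $v$, the value $\alpha(v)$ is prescribed.
\item At a split edge $vv'$, read the terms of (\ref{edge}) from the three items of that
edge. We get a condition on one or two of $\alpha(v),\alpha(v'),\alpha(vv')$. As $\psi$ is
injective, it allows at most one value for one of them, given the other if there is one.
\end{itemize}
Under the original distribution of $\alpha$, each condition has probability at most
$1/(B-1)$. We can greedily choose at least $s/7$ split vertices and edges that are
pairwise vertex-disjoint, and their conditions are independent. Summing over $\psi$, we
obtain
\[
\Pr[\alpha\text{ is good and }P\text{ represents }T_\alpha]\leq B!\,(B-1)^{-\eta'm/7}.
\]
A representative family must represent $T_\alpha$ for every good $\alpha$. Hence, for large
$m$,
\[
\wid(I)\geq2^{-O(m^{0.99})}(B-1)^{\eta'm/7}\geq B^{\eta'm/10}.
\]
Together with (\ref{size}), this proves (a). For (b), take the largest $B$ allowed by
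(\ref{range}); then $B\geq(\log n)^{1/6}$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sat}]
Divide the clauses evenly into $R$ rows. The type of a variable is the set of rows in which
it occurs. Put $g=\lfloor\log(B-1)\rfloor\geq\frac12\log B$. Cut the variables of each type
into groups of size $g$, with at most one smaller group. These groups are the words. Then
$M\leq3\lceil m/R\rceil/g+R^2$, so $RM=O(m/\log B)$.

Label the words by distinct binary strings $(w_1,\ldots,w_p)$, where
$p=\lceil\log3m\rceil$, and fix a surjection $\varphi:\mathbb Z_{B-1}\to\{0,1\}^g$. For each
$\theta\in\mathbb Z_{B-1}^{p+1}$, put $\theta(w)=\theta_0+\sum_iw_i\theta_i$. Let colour $j$
of word $w$ stand for the truth values $\varphi(j-\theta(w))$ of its variables. Every clause
then becomes a constraint on three words, with a word repeated if necessary. This gives one
row colouring instance for each $\theta$, and each valid colouring of it gives a satisfying
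assignment.

Conversely, take a satisfying assignment, and choose $j_w$ so that $\varphi(j_w)$ agrees with
it on $w$. The colouring $\chi(w)=j_w+\theta(w)$ is valid for every $\theta$. For random
$\theta$ its colours are uniform and pairwise independent, so by Lemma \ref{balance} it is
balanced for some $\theta$.

List the scheduling instances for all $\theta$ and all profiles. By Lemmas \ref{ifpart},
\ref{onlyifpart} and \ref{colour}, the list has the required property and the instances have
the required sizes. There are $2^{O(\log^2m)}$ choices of $\theta$, and Lemma \ref{sums} is
used only with $W_\tau\leq M=O(m^{0.9})$. With (\ref{profiles}), this gives the time bound.
\end{proof}

In particular, an $O^*(2^{O(n)})$ algorithm for arbitrary $B$ would decide sparse formulas in
time $2^{O(m/\log\log m)}$. ETH states that, for some $\delta>0$, 3-SAT on $v$ variables cannot
be solved in time $O^*(2^{\delta v})$. By \cite{IPZ01} and the linear-size transformation of
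\cite{T84}, it implies that, for some $\delta'>0$, sparse formulas with $m$ clauses cannot be
decided in time $O(2^{\delta'm})$.

\begin{cor}\label{eth}
If ETH holds, there is a constant $c>0$ with the following properties. For each fixed $B\geq3$,
no exact algorithm runs in time $O^*(B^{cn}U^{cB})$, and no $(1+\epsilon)$-approximation scheme
runs in time $O^*(B^{cn}(1/\epsilon)^{cB})$. When $B$ is part of the input, no exact algorithm
runs in time $O^*((\log n)^{cn})$.
\end{cor}
\begin{proof}
The instances of Theorem \ref{sat} have length polynomial in $m$ and satisfy
$B^n(3nU)^B=2^{O(m)}$. For $\epsilon=1/(3nU)$, every $(1+\epsilon)$-approximate permutation is
optimal. For the largest $B$ allowed by (\ref{range}), we have $n=O(m/\log\log m)$ and so
$(\log n)^n=2^{O(m)}$. In each case, the algorithm would decide sparse formulas in time
$2^{O(cm)+o(m)}$, which is impossible for small $c$.
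\end{proof}

These results also bear on the PTAS of \cite{ZCCC}. Its table has at most
$2^n(1/\epsilon)^{O(B)}$ relevant entries, since the jobs have at most $2^n$ subsets. Take
$\epsilon=1/(3nU)$ in Theorem \ref{main}(a). Then $B^{cn}(1/\epsilon)^{cB}$ partial schedules
are needed even if overwriting may increase the makespan by a factor $1+\epsilon$. So, for
programs that prune by dominance, the table size cannot be lowered to
$2^{O(n)}(1/\epsilon)^{o(B)}$. This does not restrict schemes whose running time is exponential
in $1/\epsilon$.

\section{Matching algorithms for any $B$}
In this section we show that the bounds of Section 3 have the right order in the exponent.

\begin{thm}\label{upper}
Let $F=\min\{(8B)^n,\,2^{O(n)}(\log n)^{2n}\}$. Every instance $I$ can be solved in time
$O^*(F)$, and $\wid(I)\leq F$.
\end{thm}

Let $H$ be the graph on the positions $1,\ldots,n$ with edges $\{i-1,i\}$ of \emph{lag} $0$ and
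edges $\{i-B,i\}$ of lag $U$. This graph is planar. Indeed, draw position $i$ at radius $i$ and
angle $2\pi i/B$. The edges of the first kind follow a spiral, and those of the second kind are
radial segments between consecutive turns.

By a \emph{tree} we mean a choice of one smaller neighbour as the parent of each position $i>1$.
There are at most $2^n$ trees. Each is rooted at position $1$, and each position has at most two
children. A tree is \emph{tight} for a permutation $T$ if, in the earliest schedule of $T$, every
position $i>1$ starts at the completion time of its parent plus the lag. Every permutation has a
tight tree.

\begin{lem}\label{list}
Given a tree and a set $Z$ of $k\geq1$ positions, one can list at most $(2k)^n$ vectors, in time
$O^*((2k)^n)$, that include $(C_{[a]})_{a\in Z}$ for every permutation for which the tree is
tight.
\end{lem}
\begin{proof}
Label position $i$ by the set of its descendants in $Z$, counting $i$ as its own descendant. Any
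two labels are nested or disjoint. Hence there are at most $2k$ labels, including the empty one.
The time $C_{[a]}$ is the total lag on the path from the root to $a$, plus the load of the jobs
whose position has a label containing $a$. It is therefore enough to try all maps from jobs to
labels.
\end{proof}

The first bound follows by filling the positions from left to right. After $i$ positions, the
state consists of the set of jobs used and the last $\min\{i,B\}$ completion times. By
(\ref{feas}), prefixes with equal states can replace each other, so we keep one prefix for each
state reached. By Lemma \ref{list}, at most $2^n\cdot2^n\cdot(2B)^n=(8B)^n$ states are reached for
each $i$. The prefixes kept for $i=\lceil n/2\rceil$ form a representative family.

For the second bound, we let the tree decide the order in which positions are filled. We may
assume that $n$ is large. Put $p=\lceil n/\log^2n\rceil$.

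\begin{lem}\label{pieces}
In polynomial time, any tree can be partitioned into subtrees $K_1,\ldots,K_k$, with
$k\leq\log^2n+1$ and $|K_t|<2p$, that have the following property. For every $t$, only $O(\sqrt k)$
of $K_1,\ldots,K_t$ are adjacent in $H$ to $K_{t+1}\cup\cdots\cup K_k$.
\end{lem}
\begin{proof}
As long as at least $p$ positions remain, take a lowest position with at least $p$ remaining
descendants, and remove it together with them. It has at most two children, so this piece has fewer
than $2p$ positions. What is left at the end, if anything, is one more piece. Hence $k\leq n/p+1$.

Contracting the pieces in $H$ gives a planar graph on $k$ vertices. By the theorem of Lipton and
Tarjan \cite{LT79}, one can find at most $\sqrt{8k}$ vertices whose removal leaves two sides, each
of at most $2k/3$ vertices, with no edge between them. List the separator first and then the two
sides, each ordered recursively. At any point of this list, the earlier vertices with a later
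neighbour lie in the separators along one branch of the recursion. Their number is at most
$\sum_{i\geq0}\sqrt{8(2/3)^ik}=O(\sqrt k)$.
\end{proof}

We now decide whether makespan at most $y$ is possible. Try every tree, with its pieces from Lemma
\ref{pieces}. Let $Z$ be the set of roots of the pieces, and try every vector of completion times
for $Z$ given by Lemma \ref{list}. Once this vector is fixed, an assignment of jobs to one piece
determines all start and completion times in that piece, by following the tree from the root of the
piece.

Call a piece among $K_1,\ldots,K_t$ \emph{active} at stage $t$ if it is adjacent to one of
$K_{t+1},\ldots,K_k$. A state at stage $t$ consists of the set of jobs used in $K_1,\ldots,K_t$ and
the assignment of jobs to the active pieces. We keep one partial schedule for each state reached.

\textbf{Initialization:} At stage $0$ there is only the empty state.

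\textbf{Recursive step:} For each state at stage $t-1$, try every assignment of unused jobs to $K_t$.
Test (\ref{feas}) on all edges of $H$ that lie within $K_t$ or join $K_t$ to an earlier piece. Such
an earlier piece is active at stage $t-1$, so its times are known. Also test $A_{[1]}\geq0$ if
$1\in K_t$, and $C_{[n]}\leq y$ if $n\in K_t$. If all tests succeed, record the resulting state at
stage $t$.

\textbf{Answer:} Accept if, for some tree and some vector, a state is reached at stage $k$.

An accepting run yields a schedule that satisfies (\ref{feas}) and ends by time $y$. Conversely, a
permutation with $C^T\leq y$ passes every test when its own tight tree and completion times are
tried. Binary search on $y$ therefore finds the optimum.

Each stage has at most $2^nn^{O(p\sqrt k)}=2^{O(n)}$ states, and each state has at most
$n^{2p}=2^{O(n)}$ extensions. There are at most $2^n(2k)^n=2^{O(n)}(\log n)^{2n}$ choices of tree and
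vector. This proves the time bound.

For the width, let $y$ be the optimal makespan. For each tree and vector, take the partial schedules
kept at the first stage at which at least $n/3$ positions are filled. They fill fewer than
$n/3+2p\leq2n/3$ positions. Every optimal permutation passes through one of these states, and all
later tests depend only on the state and on the later assignments. Hence the partial schedule kept
for that state represents the permutation. Theorem \ref{upper} follows.

\section{Conclusion}
We determined the worst-case width of scheduling with time restrictions, up to constant factors in
the exponent. It is $B^{\Theta(n)}$ for every fixed $B\geq8$ and $(\log n)^{\Theta(n)}$ when $B$ is
unrestricted, and exact algorithms attain both bounds. Thus no dynamic program that prunes only by
dominance solves the general problem in time $O^*(2^{O(n)})$. Any other algorithm that did so would
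decide 3-SAT with $m$ clauses in time $2^{O(m/\log\log m)}$. Our hard instances use long execution
times and values of $B$ below $\log n$. We do not know the best constants in the exponents, or
whether the width is still superexponential when $B$ is as large as $\sqrt n$.

\end{document}
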